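# Regular Transformers Average and Retrieve: A Characterization of In-context Learning at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularity in the Wasserstein geometry has been proposed as the reason why transformers generalize in context and approach Bayesian inference. That theory leaves open which inferences a regular transformer can carry out. We settle this for every meta-distribution of noisy binary tasks with subpolynomial complexity. Up to factors $k^{o(1)}$, where $k$ is the number of shots, a regular softmax encoder with $D$ layers is equivalent to a learner with $D$ rounds. In each round this learner sees a few averages, blurred at the level of the sampling noise, and retrieves a few examples. Activations are real numbers and Lipschitz constants may be superpolynomial. Regular decoders obey the same description with $k^{o(1)}$ rounds, so a permutation invariant encoder can match them. We deduce exact exponents. For tasks of doubling dimension $s$, the best worst-case excess risk of a regular $D$-layer encoder is $k^{-1+(s/(s+2))^D+o(1)}$. If only the covering dimension is $s$, it is $k^{-2/(s+2)+o(1)}$ at every depth, for encoders and decoders alike, although the Bayes predictor achieves $O(\log k/k)$.

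## 1 Introduction

Transformers can solve a new task from a few labeled examples placed in their prompt [Brown et al., 2020]. A common explanation is that they perform implicit Bayesian inference over the tasks seen in training [Xie et al., 2022]. Encoders trained on many tasks often behave in this way [Müller et al., 2022] [Kirsch et al., 2022].

Mroueh [2023] gave this picture a statistical form. Tasks are drawn from a meta-distribution, and the predictor is a function of the empirical measure of the context. Since attention is Lipschitz in the Wasserstein geometry [Vuckovic et al., 2021], optimal transport controls generalization. The conclusion about Bayesian inference, however, assumes that the class contains a good predictor. Decoders are left open, because they depend on the order of the examples. Later constructions give rates for smooth tasks [Ching et al., 2026] and, with wide transformers, for low dimensional task families [Shi et al., 2026]. We address the following questions: *For which meta-distributions can a regular transformer reach the Bayes rate? What does each layer add? Does a causal mask add anything?*

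Concentration arguments do not answer them. A layer with Lipschitz constant $k^{10}$ can read digits of an attention average far below its sampling error, and the next layer can use these digits to interrogate the same examples again. Counting bits per token does not help either, since one token can transmit its whole example.

Our contributions are the following. (1) In Section 3 we define an idealized learner that only averages and retrieves, and we compute its rates. (2) In Section 4 we prove our main result: regular encoders and idealized learners simulate each other, one layer for one round. We also simulate regular decoders, using the fact that they are reversible machines. (3) In Section 5 we deduce the exact exponent at every depth, and we show that finite dimension of the meta-distribution does not suffice for Bayesian inference.

## 2 Preliminaries on Tasks and Regular Transformers

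Let $\mathcal X=[0,1]^d$, $\mathcal Y=\{-1,1\}$, and let $\nu$ be the uniform law on $\mathcal Z=\mathcal X\times\mathcal Y$. We identify a task $\rho$ with its density with respect to $\nu$, and write $f_\rho(x)=\mathbb E_\rho[y\mid x]$. Unmarked integrals are against $\nu$. The excess risks of a random predictor $F:\mathcal X\to[-1,1]$ on a task $\rho$ and on a meta-distribution $\mathbb P$ are

$$\mathcal R(F,\rho)=\mathbb E\int (F-f_\rho)^2\rho,\qquad \mathcal R_{\mathbb P}(F)=\int\mathcal R(F,\rho)\,d\mathbb P(\rho).$$

All statements concern sufficiently large $k$. Constants $c,C>0$ depend only on $d$ and $\mathbb P$. Two assumptions hold throughout.

**Assumption 1** (Noisy tasks). *Every task lies in the convex set $\mathcal D$ of probability densities with $1/2\le\rho\le3/2$.*

**Assumption 2** (Complexity). *There are a positive integer $H=k^{o(1)}$ and a set $\mathcal N\subset\mathcal D$ with $|\mathcal N|\le2^H$ such that every task $\rho$ is within $k^{-4}$ in $L^1$ of some $\rho^\circ\in\mathcal N$. Members of $\mathcal N$ depend only on $y$ and the first $H$ binary digits of each coordinate of $x$.*

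Uniformly Hölder tasks with polynomial covering numbers have $H=O(\log k)$. Least squares over $\mathcal N$ has excess risk $O(H/k)$, and hence so does the Bayes predictor.

**Transformers.** Each example $z_i=(x_i,y_i)$, and the test point $x$, is embedded as a token in some $\mathbb R^q$ with the sup norm. Each of the $D$ layers has $J$ heads. A head sends a token $h$ to

$$\frac{\sum_i e^{\langle Q(h),K(h_i)\rangle}V(h_i)}{\sum_i e^{\langle Q(h),K(h_i)\rangle}}. \tag{1}$$

Here $Q$ and $K$ take values in the Euclidean ball of radius $\sqrt B$ in $\mathbb R^p$, and $V$ takes values in $[-1,1]$. A vector valued head counts as several heads. A feedforward map computes the new token from the old token and its $J$ head outputs. A readout of the final test token gives $F(x)\in[-1,1]$. The embedding, $Q$, $K$, $V$, the feedforward maps and the readout are arbitrary $L$-Lipschitz maps, with $B,L\ge1$.

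In an *encoder* there is no positional encoding, and (1) runs over the $k$ examples, as in [Müller et al., 2022]. In a *decoder* the embedding may depend on the position, (1) runs over the tokens up to the current one, and the test point comes last.

**Definition 1** (Regular Transformer). *The capacity of a transformer is*

$$W=J\binom{p+\Lambda}{p},\qquad \Lambda=\big\lceil 20\big(B+D\log(kL(1+B))\big)\big\rceil .$$

*A sequence of transformers indexed by $k$ is regular if $W=k^{o(1)}$.*

The usual bound on the Wasserstein Lipschitz constant of a layer is polynomial in $L$ and $e^B$ [Vuckovic et al., 2021] [Castin et al., 2024]. For fixed head dimension $p$, Definition 1 allows this bound to be $\exp(k^{o(1)})$, with $k^{o(1)}$ heads and layers. For fixed depth and $L,e^B$ polynomial in $k$, it allows $p=o(\log k)$. The token dimension and the size of the feedforward maps are unrestricted.

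## 3 Learning In-Context by Averaging and Retrieval: Idealized Setting

The idealized learner is not given a sample. It has two ways of consulting the task.

**Definition 2** (Idealized Learner). *A $(D,w)$-learner works in $D$ rounds and then outputs a predictor. In each round it makes at most $w$ requests, chosen from the answers of earlier rounds and its own randomness. Requests are answered independently and are of two kinds.*

1. *Average: given $\psi$ with $\int\psi^2\le1$, return $\int\psi\rho+N(0,1/k)$.*
2. *Retrieve: given $u$ with $0\le u\le k$ and $\int u\le1$, return a Poisson process on $\mathcal Z$ with intensity $u\rho\,d\nu$.*

A retrieval returns at most $3/2$ examples on average. The next definition describes what one round can see.

**Definition 3** (Probe). *A probe is a map $\theta$ from $\mathcal Z$ to a Euclidean space of any finite dimension, with $\int|\theta|^2\le1$ and $|\theta|^2\le k$. It defines the semidistance*

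$$d_\theta(\rho,\rho')=\sqrt k\,\Big|\int\theta\,(\rho-\rho')\Big|+\int|\theta|^2\,|\rho-\rho'|. \tag{2}$$

**Lemma 1.** *Let $\theta$ be a probe and $k^{-1/2}\le\eta\le1$. One round of $C(H+\log k)^2/\eta^2$ requests produces a set $\mathcal V\subset\mathcal N$ of $d_\theta$-diameter at most $\eta$ that contains $\rho^\circ$ with probability at least $1-k^{-3}$. If only the first term of (2) is kept, the condition $|\theta|^2\le k$ is not needed.*

For explicit rates we consider tasks of the form $\rho=1+yf(x)$.

**Assumption 3** (Doubling Dimension $s$). *Tasks have this form. For all $0<\varepsilon\le R$, the regression functions lying in any $L^2$ ball of radius $R$ can be covered by $C(R/\varepsilon)^s$ balls of radius $\varepsilon$.*

Put $a=s/(s+2)$ and $\beta=2^{-1/s}$. We use three meta-distributions with $d=1$. None depends on $k$, and each has $H=O(\log k)$.

- $\mathbb P_{\rm tree}$: draw independent uniform signs $\sigma_1,\sigma_2,\dots$ and set
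$$f(x)=\frac{1-\beta}{2}\sum_{l\ge0}\beta^l\sigma_{l+1}\cos(2\pi n_lx).$$
Here $n_l\in[2^l,2^{l+1})$ is the integer whose last $l$ binary digits encode $\sigma_1,\dots,\sigma_l$. If two sign sequences first differ at $l+1$, the functions are at distance of order $\beta^l$. Assumption 3 follows.
- $\mathbb P_{\rm thr}$: $f(x)=\frac12\operatorname{sign}(x-\tau)$ with $\tau$ uniform on $[0,1]$. The squared distance between two such functions is $|\tau-\tau'|$, so Assumption 3 holds with $s=2$.
- $\mathbb P_{\cos}$: $f(x)=\pm\frac12\beta^l\cos(2\pi nx)$. The sign is uniform, $l\ge1$ has probability proportional to $l^{-2}$, and $n$ is a uniform integer in $[2^l,2^{l+1})$. The covering numbers are at most $C\varepsilon^{-s}$, but the family is not doubling.

**Theorem 1** (Rates of Idealized Learners). *Let $D,w=k^{o(1)}$ and $M=Dw\log k$.*

1. *Under Assumption 3, some $(D,C(H+\log k)^2)$-learner has excess risk at most $Ck^{-1+a^D}$. For $D=1$, covering numbers at most $C\varepsilon^{-s}$ suffice.*
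2. *Every $(D,w)$-learner has excess risk at least $cM^{-3}k^{-1+a^D}$ on $\mathbb P_{\rm tree}$, at least $cM^{-3}k^{-1+2^{-D}}$ on $\mathbb P_{\rm thr}$, and at least $cM^{-3}k^{-1+a}$ on $\mathbb P_{\cos}$.*

## 4 Learning In-Context with Regular Transformers: Few Shot Setting

We first replace attention by sums in finite abelian groups $G_1,\dots,G_D$. An *encoder sketch* computes a transcript $T=(T_1,\dots,T_D)$, and a *decoder sketch* computes states $S_i=(S_i^1,\dots,S_i^D)$ from $S_0=0$, by

$$T_j=\sum_{i=1}^k\varphi_j(z_i;T_{<j}),\qquad\quad S_i^j=S_{i-1}^j+\varphi_{i,j}(z_i;S_i^{<j}). \tag{3}$$

The maps $\varphi$ are arbitrary measurable maps into $G_j$. A sketch has *size $m$* if $m\ge D$ is an integer and $2k\prod_j|G_j|\le2^m$. We write $P_\rho$ for the law of $T$, or of $S_k$, when the examples are drawn independently from $\rho$.

**Lemma 2.** *Every encoder or decoder of capacity $W$ has a sketch of the corresponding kind, of size at most $CW^4$, such that its prediction is always within $1/k$ of a function of $(x,T)$, respectively $(x,S_k)$.*

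**Encoders.** The next lemma is the central step. Although the sums in (3) are exact and reuse the same examples, each one responds to the task only through a probe determined by the earlier sums.

**Lemma 3.** *Consider an encoder sketch of size $m$ and $j\le D$. To each value $t$ of $T_{<j}$ one can attach a probe $\theta_t$ with the following property. Let $\rho,\rho'\in\mathcal D$, and let $E$ be a set of values $(t,t_j)$ of $T_{\le j}$ on which $d_{\theta_t}(\rho,\rho')\le\eta$. Then*

$$|P_\rho(E)-P_{\rho'}(E)|\le C(m^5\eta+1/k).$$

**Theorem 2** (One Layer Is at Most One Round). *For every regular encoder $F$ of depth $D$ there is a $(D,(WH)^C)$-learner $F'$ such that, for every task $\rho$,*

$$\mathcal R(F',\rho)\le8\,\mathcal R(F,\rho)+Ck^{-2}. \tag{4}$$

**Decoders.** Given $z_i$, the update $S_{i-1}\mapsto S_i$ in (3) is a bijection. The entropy of the state therefore never decreases, and its total increase is bounded by the size of the sketch. This limits how strongly the state reacts to the examples.

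**Lemma 4.** *For every decoder sketch of size $m$ and every $\rho\in\mathcal D$ there is a probe $\theta_\rho$ such that $\mathrm{TV}(P_\rho,P_{\rho'})\le3m\,d_{\theta_\rho}(\rho,\rho')$ for all $\rho'\in\mathcal D$.*

**Theorem 3** (Simulation of Decoders). *For every regular decoder $F$ there is a $((WH)^C,(WH)^C)$-learner $F'$ that satisfies (4) for every task.*

**From the idealized setting back to few shots.** The converse uses only uniform attention.

**Theorem 4** (One Round Is at Most One Layer). *Let $F'$ be a $(D,w)$-learner with $M=DwH\log k=k^{o(1)}$, and let $kM^C\le k'\le k^2$. There is an encoder $F$ of depth $D$ and capacity at most $M^C$ that, from $k'$ examples, achieves*

$$\mathcal R_{\mathbb P}(F)\le C\,\mathcal R_{\mathbb P}(F')+Ck^{-2}.$$

*There is also a decoder with these properties.*

Say that a class *attains the exponent* $\gamma\in(0,1]$ on $\mathbb P$ if it contains a sequence with excess risk at most $k^{-\gamma+o(1)}$.

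**Corollary 1** (Characterization). *Let $\mathbb P$ satisfy Assumptions 1 and 2.*

1. *For each fixed $D$, regular encoders of depth $D$ and $(D,k^{o(1)})$-learners attain the same exponents.*
2. *If the depth may grow, regular encoders, regular decoders and $(k^{o(1)},k^{o(1)})$-learners attain the same exponents.*

The second statement addresses the tension between order and permutation invariance raised by Mroueh [2023]. Any exponent that a regular decoder attains using positions and a causal mask is also attained by a regular encoder that sees only the empirical measure.

## 5 Depth and Implicit Bayesian Inference

By Corollary 1, a regular transformer reaches the Bayes exponent exactly when a few averages and retrievals do. Theorem 1 then gives the following rates.

**Theorem 5** (The Rate at Every Depth). *Let $a=s/(s+2)$.*

1. *Under Assumption 3 with $H=O(\log k)$, for each $D\le\log k$ there is an encoder of depth $D$ and capacity at most $(\log k)^C$ with*
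$$\mathcal R_{\mathbb P}(F)\le(\log k)^C\,k^{-1+a^D}.$$
2. *Every regular encoder of depth $D$ and capacity $W$ has*
$$\mathcal R_{\mathbb P_{\rm tree}}(F)\ge W^{-C}k^{-1+a^D},\qquad \mathcal R_{\mathbb P_{\rm thr}}(F)\ge W^{-C}k^{-1+2^{-D}}.$$

Thus, on one fixed meta-distribution, every additional layer gains a power of $k$. For noisy thresholds the successive rates are $k^{-1/2},k^{-3/4},k^{-7/8},\dots$ On both $\mathbb P_{\rm tree}$ and $\mathbb P_{\rm thr}$, the least depth at which an encoder of polylogarithmic capacity reaches excess risk $\mathrm{polylog}(k)/k$ is

$$(1+o(1))\,\frac{\log\log k}{\log(1+2/s)}.$$

**Theorem 6** (Finite Dimension Does Not Suffice). *Every regular encoder or decoder, of any depth, has $\mathcal R_{\mathbb P_{\cos}}(F)\ge W^{-C}k^{-2/(s+2)}$. Conversely, consider any family of tasks $1+yf(x)$ with $L^2$ covering numbers at most $C\varepsilon^{-s}$ and $H=O(\log k)$. One layer of polylogarithmic capacity achieves excess risk $(\log k)^Ck^{-2/(s+2)}$ on it.*

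Since $W_1$ is dominated by a multiple of the $L^2$ distance, $\mathbb P_{\cos}$ is finite dimensional in the Wasserstein geometry, as assumed in [Mroueh, 2023]. Its Bayes excess risk is $O(\log k/k)$. The lower bounds hold for all weights, so no amount of pretraining closes this gap.

**Remark 1.** *Some regularity is necessary. On $\mathbb P_{\rm thr}$, one head with logits of polynomial size can take a vote among the examples closest to $x$, which gives excess risk $\mathrm{polylog}(k)/k$.*

**Remark 2.** *In [Mroueh, 2023] the examples also attend to the test point. The sketch then depends on $x$, and Theorem 2 holds with a learner that is told $x$ in advance. The lower bounds for $\mathbb P_{\rm tree}$ and $\mathbb P_{\cos}$ are unchanged, because their proofs can be run for each fixed $x$ and then integrated. The bound for thresholds does use the mask of Section 2.*

## 6 Conclusion

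On noisy tasks of small complexity, a regular encoder layer has the statistical power of one round of averaging and retrieval. This determines when implicit Bayesian inference is possible at the level of exponents, and how many layers it takes.

Three questions remain open. Our simulation of decoders does not preserve depth, so we do not know whether the lower bounds of Theorem 5 hold for them. Our upper bounds show that good weights exist, but do not control the size of the feedforward networks or their training. Finally, Assumption 1 excludes noiseless labels.

## References

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

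I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 2002.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood, and R. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

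S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: optimal lower bounds and adversarial robustness. *STOC*, 2025.

S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM Journal on Computing*, 2009.

K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

L. Kirsch, J. Harrison, J. Sohl-Dickstein, and L. Metz. General-purpose in-context learning by meta-learning transformers. arXiv:2212.04458, 2022.

Y. Mroueh. Towards a statistical theory of learning to learn in-context with transformers. *NeurIPS workshop paper*, 2023.

S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, and F. Hutter. Transformers can do Bayesian inference. *ICLR*, 2022.

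N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

R. Raj and G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694, 2026.

Z. Shi, R. Lai, A. Cloninger, and W. Liao. Transformers as cross-task learners: shared structure drives sample efficiency in in-context learning. arXiv:2609.29060, 2026.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

J. Vuckovic, A. Baratin, and R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.

S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

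## A Supplementary Material

### A.1 Related Work: Depth, Queries and Sketches

**Depth of Transformers.** Raj and Reddy [2026] relate the benefit of depth in context to adaptive inference. Theorem 2 shows that adaptivity is the only benefit, at the level of exponents, for regular encoders. Chen et al. [2024] prove depth lower bounds for finite precision decoders on a composition problem. They also show that strong lower bounds for unrestricted encoders would imply new circuit lower bounds. Definition 1 restricts the encoder and so avoids that barrier. Shi et al. [2026] assume polynomial covering numbers and obtain the rate $k^{-1/3}$, up to logarithms, with a shallow and wide transformer. Unlike us, they also bound the number of parameters and of training tasks.

**Queries and Rounds.** Our averages are a variant of statistical queries [Kearns, 1998] [Feldman et al., 2017]. Steinhardt et al. [2016] simulate protocols with few bits per example by such queries, and Abbe et al. [2021] simulate gradient methods of limited precision. Here precision is essentially unlimited, only $k^{o(1)}$ requests are allowed, and the number of rounds must be preserved. Interaction is known to help in structured estimation [Acharya et al., 2022]. Doubly logarithmic round complexities appear in [Guha and McGregor, 2009], [Perchet et al., 2016] and [Gopi et al., 2020], and the recursion in Theorem 1 is of that type.

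**Tools.** Lemma 1 uses the test sets of Yatracos [1985]. Lemma 2 uses the polynomial expansion of bounded attention from [Alman and Song, 2023]. Lemma 3 combines dissociated characters [Chang, 2002] with the polynomial method [Nisan and Szegedy, 1994]. The closest structural results on sketches that we know are [Hosseini et al., 2019] and [Gribelyuk et al., 2025]. The use of entropy increments in Lemma 4 comes from random walks [Benjamini et al., 2015]. The trace potential in Theorem 3 comes from robust statistics [Diakonikolas et al., 2022].

### A.2 Proofs of Section 3

*Proof of Lemma 1.* Let $G$ be a matrix with $n=\lceil CH\rceil$ rows and independent $N(0,1/n)$ entries. By the Johnson–Lindenstrauss lemma, with probability at least $1/2$ it preserves within a factor $2$ all distances between the vectors $\int\theta\rho'$, $\rho'\in\mathcal N$. With probability at least $3/4$ we have $\int|G\theta|^2\le4$. Fix a matrix with both properties, and let $\ell=\lceil C(H+\log k)/\eta^2\rceil$.

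Request the average of each coordinate of $G\theta/2$, repeating each request $\ell$ times. This estimates $\int G\theta\rho^\circ$ within $\eta/(8\sqrt k)$.

Retrieve $\ell$ times with $u=|\theta|^2$. Consider the at most $4^H$ sets $A=\{\rho'>\rho''\}$ with $\rho',\rho''\in\mathcal N$. For each of them, the number of retrieved points in $A$, divided by $\ell$, estimates $\int_Au\rho^\circ$ within $\eta/8$.

By Gaussian and Poisson tail bounds, all these estimates hold with probability at least $1-k^{-3}$. We used here that $\|\rho-\rho^\circ\|_2\le k^{-2}$, so that passing from $\rho$ to $\rho^\circ$ changes the integrals by at most $2k^{-2}$.

Let $\mathcal V$ consist of the members of $\mathcal N$ that match all the estimates to these accuracies. For two members of $\mathcal V$, each term of (2) is at most $\eta/2$. The pointwise bound on $\theta$ was used only for retrieval. □

*Proof of Theorem 1, part 1.* Suppose the learner knows a ball of radius $R_{j-1}\ge k^{-1/2}$ that contains $f$, with $R_0=1$. Define $\varepsilon\le R_{j-1}$ by $k\varepsilon^2=(kR_{j-1}^2)^a$. The regression functions in the ball are covered by

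$$b\le C(R_{j-1}/\varepsilon)^s=Ck\varepsilon^2$$

balls of radius $\varepsilon$. Let $(e_i)$ be an orthonormal basis of the span of their centers. Apply the last statement of Lemma 1 to $\theta=y(e_i(x))_i/\sqrt b$ with $\eta=1$. Choose any regression function $\hat f$ in the current ball whose net point lies in $\mathcal V$.

When Lemma 1 succeeds, the projection of $f-\hat f$ on the span has norm at most $2\sqrt{b/k}$. Both functions are within $\varepsilon$ of the span, so $\|f-\hat f\|_2\le C\varepsilon=:R_j$. Hence $kR_j^2=C^2(kR_{j-1}^2)^a$, which gives $kR_D^2\le C^{2/(1-a)}k^{a^D}$. The total failure probability is at most $Dk^{-3}$. The first round uses only a cover of the whole family. □

*Proof of Theorem 1, part 2.* Let $\kappa=kM$, $l_0=0$ and $l_j=\lceil a(l_{j-1}+\log_2\kappa)\rceil$. This sequence is nondecreasing, and

$$\beta^{2l_j}2^{l_{j-1}-l_j}\le\kappa^{-1},\qquad c\,\kappa^{-1+a^j}\le\beta^{2l_j}\le\kappa^{-1+a^j}. \tag{5}$$

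We compare the true run with a fictitious run. In the latter, $f$ is drawn in the same way, but round $j$ is answered from a function $f_j$ specified below. Put $\Delta_j=f-f_j$. By the chain rule, the Kullback–Leibler divergence of the fictitious joint law from the true one is at most

$$\mathbb E_{\rm fict}\sum_{j=1}^D\Big[\sum_{\psi}\frac k2\Big(\int y\Delta_j\psi\Big)^2+\sum_u2\int u\Delta_j^2\Big], \tag{6}$$

where the inner sums run over the requests of round $j$. If (6) tends to zero, Pinsker's inequality shows that the two expectations of any loss with values in $[0,\lambda]$ differ by $o(\lambda)$.

*The tree.* Let $f_j$ keep the terms with $l<l_j$, so that $\|\Delta_j\|_\infty\le\beta^{l_j}/2$. In the fictitious run, the requests of round $j$ depend on the signs only through $\sigma_1,\dots,\sigma_{l_{j-1}}$. Condition on these signs and on the requests. For $l\ge l_j$, the frequency $n_l$ is then uniform on $2^{l-l_{j-1}}$ values. Cross terms between different levels vanish on averaging the last sign. Bessel's inequality and (5) give

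$$\mathbb E\Big(\int y\Delta_j\psi\Big)^2\le\beta^{2l_j}2^{l_{j-1}-l_j}\le\kappa^{-1}.$$

So (6) is at most $Dw(M^{-1}+\kappa^{-1+a})$, which tends to zero.

Clip $F-f_D$ to $[-\beta^{l_D}/2,\beta^{l_D}/2]$. This can only reduce the loss, and it makes the loss at most $\beta^{2l_D}$. In the fictitious run, $\Delta_D$ has mean zero given $F$ and $\sigma_1,\dots,\sigma_{l_D}$. The expected clipped loss is therefore at least $\mathbb E\|\Delta_D\|_2^2\ge c\beta^{2l_D}$. The true risk is at least $(c-o(1))\beta^{2l_D}$, and (5) concludes.

*Single cosines.* Condition on $l=l_1$, an event of probability at least $c/\log^2k$. Take $f_j=0$ for all $j$. By Bessel's inequality each average contributes at most $k\beta^{2l_1}2^{-l_1}\le1/M$ to (6). Each retrieval contributes at most $\kappa^{-1+a}$. The same clipping argument gives a conditional risk of at least $c\kappa^{-1+a}$.

*Thresholds.* Take $s=2$. Let $I_j$ be the dyadic interval of length $\lambda_j=2^{-l_j}$ that contains $\tau$, and let $f_j$ be the threshold at its left endpoint. Then $|\Delta_j|\le\mathbf 1_{I_j}$. Given $I_{j-1}$ and the requests of round $j$, the interval $I_j$ is uniform among the subintervals of $I_{j-1}$. By Cauchy–Schwarz and (5),

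$$\mathbb E\Big(\int y\Delta_j\psi\Big)^2\le\frac{\lambda_j^2}{\lambda_{j-1}}\le\frac1\kappa,\qquad \mathbb E\int u\Delta_j^2\le\frac{\lambda_j}{\lambda_{j-1}}\le C\kappa^{-2^{-D}}.$$

If $\kappa^{2^{-D}}\ge M$, then (6) tends to zero. Clip $F$ to $[-1/2,1/2]$ and count only the loss on $I_D$, which is at most $\lambda_D$. In the fictitious run, $\tau$ is uniform on $I_D$ given $I_D$ and $F$, so this loss has mean at least $\lambda_D/6$. The true risk is at least $c\kappa^{-1+2^{-D}}$.

If $\kappa^{2^{-D}}<M$, use instead intervals of one common dyadic length in $[1/(2\kappa),1/\kappa]$. Since $u\le k$, each request contributes at most $2/M$ to (6). The risk is then at least $c/\kappa\ge cM^{-2}k^{-1+2^{-D}}$. □

### A.3 Proofs of Section 4

*Proof of Lemma 2.* On $[-B,B]$, the Taylor polynomial of degree $\Lambda$ approximates the exponential within $e^{B-\Lambda}$. Expand it in monomials of $K/\sqrt B\in[-1,1]^p$. The coefficients depend only on $Q$, and their absolute values sum to at most $e^Bp^{\Lambda/2}$.

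Each token contributes these monomials and their products with $V$, rounded to multiples of $(ep)^{-\Lambda}$. This gives $2W$ integer sums per layer. We store them modulo an integer large enough to prevent overflow, which takes $C\Lambda\log(2p)$ bits per sum. The total size is at most $CW^4$.

The sums determine the averaged numerator and denominator of (1) within $2e^{B-\Lambda}$. The averaged denominator is at least $e^{-B}$. Hence they determine the head output, for every token $h$, within $\delta=8e^{2B-\Lambda}$.

Run the transformer with these approximate outputs at every layer. In an encoder, token $i$ after layer $j$ is then a function of $(z_i,T_{\le j})$. In a decoder it is a function of $(i,z_i,S_i^{\le j})$. This is (3), once $\varphi$ is set to zero on values that cannot occur. The test token is a function of $(x,T)$, respectively $(x,S_k)$.

It remains to bound the accumulated error. Moving all tokens by at most $\epsilon$ moves the logits by at most $2\sqrt BL\epsilon$, and the head outputs by at most $(1+4\sqrt B)L\epsilon$. The token errors thus satisfy

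$$\epsilon_j\le3L^2(1+B)(\epsilon_{j-1}+\delta),\qquad\epsilon_0=0.$$

The output error is at most $(6L^2(1+B))^{D+1}\delta\le1/k$, by the choice of $\Lambda$. □

*Proof of Lemma 3.* The idea is to run the sketch on samples with negative multiplicities. This lets us amplify the difference between $\rho$ and $\rho'$ while probabilities stay bounded.

*Step 1: signed samples.* Let $G=\mathbb Z/2k\mathbb Z\times G_1\times\dots\times G_j$, so that $|G|\le2^m$. For a prefix $t$ put

$$\Phi_t(z)=\big(1,\varphi_1(z),\varphi_2(z;t_1),\dots,\varphi_j(z;t)\big)\in G.$$

The sketch can be run on any finite integer combination $\xi$ of Dirac masses. Its total count is $k$ modulo $2k$ and its transcript is $(t,t_j)$ exactly when $\int\Phi_t\,d\xi=(k,t,t_j)$.

Let $\xi$ be the difference of independent Poisson processes with intensities $k\alpha\,d\nu$ and $k\alpha'd\nu$, where $\alpha\ge1/2$ and $\alpha'\ge0$. Let $\Pi(\alpha,\alpha')$ be the probability that the count is $k$ modulo $2k$ and the transcript lies in $E$. The count contains an independent $\mathrm{Poisson}(k/2)$ summand. Writing $\pi_k=\Pr(\mathrm{Poisson}(k)=k)\ge c/\sqrt k$, we have

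$$0\le\Pi(\alpha,\alpha')\le C/\sqrt k,\qquad |\Pi(\rho,0)-\pi_kP_\rho(E)|\le e^{-k}. \tag{7}$$

The second bound holds for $\rho'$ as well. Fourier inversion over the characters $\chi$ of $G$ gives

$$\Pi(\alpha,\alpha')=\sum_{(t,t_j)\in E}\frac1{|G|}\sum_\chi\bar\chi(k,t,t_j)\exp\Big(k\int(\chi\circ\Phi_t-1)\alpha+k\int(\bar\chi\circ\Phi_t-1)\alpha'\Big). \tag{8}$$

Let $\Gamma_t=\{\chi:\ k\int(1-\operatorname{Re}\chi\circ\Phi_t)\le8m\}$. Outside $\Gamma_t$ the exponential has modulus at most $e^{-4m}$. These characters contribute at most $2^me^{-4m}\le2^{-3m}$ to (8).

*Step 2: the probe.* Choose a maximal subset $\chi_1,\dots,\chi_n$ of $\Gamma_t$ whose $2^n$ subset products are distinct. Then $n\le m$. By maximality, each $\chi\in\Gamma_t$ equals $\prod_i\chi_i^{b_i}$ for some $b\in\{-1,0,1\}^n$.

Let $\vartheta_i(z)\in(-\pi,\pi]$ be the argument of $\chi_i(\Phi_t(z))$. Since $1-\cos\vartheta_i\ge\vartheta_i^2/5$, we have $k\int|\vartheta|^2\le40m^2$. Therefore

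$$\theta_t=\sqrt k\,\vartheta/(7m)$$

is a probe, and it does not depend on the tasks.

Put $h=\rho-\rho'$. For $\chi\in\Gamma_t$ we can write $\chi\circ\Phi_t=e^{\mathrm i\omega}$ with $\omega=\langle b,\vartheta\rangle$ and $|b|^2\le m$. For every prefix occurring in $E$ it follows that

$$k\Big|\int\omega h\Big|+k\int\omega^2|h|\le49m^3\eta=:1/R. \tag{9}$$

We may assume $R\ge1$, since otherwise the lemma is trivial.

*Step 3: two paths.* Let $h_+$ and $h_-$ be the positive and negative parts of $h$. For $\lambda\ge0$ consider

$$(\alpha,\alpha')=(\rho+\lambda h_-,\ \lambda h_+)\qquad\text{and}\qquad(\alpha,\alpha')=(\rho'+\lambda h_+,\ \lambda h_+).$$

These paths start at $(\rho,0)$ and $(\rho',0)$. They meet at $\lambda=1$, and (7) bounds $\Pi$ along both of them for all $\lambda\ge0$.

The exponent in (8) is affine in $\lambda$. For $\chi\in\Gamma_t$ its slopes on the two paths are

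$$k\int\big[(e^{\mathrm i\omega}-1)h_-+(e^{-\mathrm i\omega}-1)h_+\big]\qquad\text{and}\qquad k\int(2\cos\omega-2)h_+.$$

By (9) and $|e^{\mathrm i\omega}-1-\mathrm i\omega|\le\omega^2/2$, both slopes have modulus at most $1/R$.

Replace each of these exponentials by its Taylor polynomial of degree $4m$ in $\lambda$. On $[0,R]$ this costs at most $2^{-4m}$ per exponential, and hence at most $2^{-3m}$ in (8). Recall that $2^m\ge2k$. Along each path, $\sqrt k\,\Pi$ is therefore within $1/k$ on $[0,R]$ of a real polynomial $g$ of degree at most $4m$. By (7), $|g|\le C$ on $[0,R]$.

Markov's inequality states that a polynomial of degree $n$ satisfies $\sup_{[0,R]}|g'|\le2n^2R^{-1}\sup_{[0,R]}|g|$. Thus $\sqrt k\,\Pi$ changes by at most $Cm^2/R+2/k$ between $\lambda=0$ and $\lambda=1$. Add the bounds for the two paths and apply the second part of (7). □

*Proof of Theorem 2.* Take the sketch of Lemma 2 and put $\eta=m^{-7}$. The learner constructs surrogate tasks $\hat\rho_j\in\mathcal N$, starting from an arbitrary $\hat\rho_0$. Let $\delta_j$ be the total variation distance between the laws of $T_{\le j}$ under $\rho^\circ$ and under $\hat\rho_j$, so that $\delta_0=0$.

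In round $j$, let $\mu$ be the law of $T_{<j}$ under $\hat\rho_{j-1}$. The concatenation

$$\theta=\big(\sqrt{\mu(t)}\,\theta_t\big)_t$$

is a probe. Apply Lemma 1 to it with accuracy $\eta^2$, and choose any $\hat\rho_j\in\mathcal V$. When the lemma succeeds, Jensen's inequality gives

$$\sum_t\mu(t)\,d_{\theta_t}(\rho^\circ,\hat\rho_j)\le d_\theta(\rho^\circ,\hat\rho_j)\le\eta^2.$$

Call $t$ bad if $d_{\theta_t}(\rho^\circ,\hat\rho_j)>\eta$. Bad prefixes have probability at most $\eta$ under $\mu$, and hence at most $\eta+\delta_{j-1}$ under $\rho^\circ$. For any set $E$ of transcripts, apply Lemma 3 to the part of $E$ whose prefixes are not bad. This bounds $P_{\rho^\circ}(E)-P_{\hat\rho_j}(E)$ from above and yields

$$\delta_j\le\delta_{j-1}+\eta+C(m^5\eta+1/k).$$

Since $D\le m$ and $\log_2k\le m=k^{o(1)}$, we get $\delta_D=o(1)$. Also $\mathrm{TV}(P_\rho,P_{\rho^\circ})\le k^{-3}$. With probability at least $1-k^{-2}$, the learner therefore holds a task $\hat\rho$ with

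$$\mathrm{TV}(P_\rho,P_{\hat\rho})\le1/10. \tag{10}$$

Let $\tilde F(x,T)$ be the approximate prediction of Lemma 2. The learner outputs the lower median $F'(x)$ of $\tilde F(x,T)$ under $P_{\hat\rho}$, which requires no further requests.

Let $r(x)=\mathbb E_\rho(\tilde F(x,T)-f_\rho(x))^2$. The event $|\tilde F(x,T)-f_\rho(x)|>2\sqrt{r(x)}$ has probability at most $1/4$ under $P_\rho$. By (10) it has probability less than $1/2$ under $P_{\hat\rho}$. Hence $(F'(x)-f_\rho(x))^2\le4r(x)$. Finally $\int r\rho\le2\mathcal R(F,\rho)+2k^{-2}$, which proves (4). □

*Proof of Lemma 4.* Under $\rho$, let $p_i$ be the law of $S_i$ and let $p_i^z$ be its law given $z_i=z$. From $z_i$ and $S_i$, equation (3) recovers $S_{i-1}$. So $p_i^z$ is a permutation of $p_{i-1}$ and has the same Shannon entropy $\mathrm{Ent}$. It follows that

$$\sum_{i=1}^k\int\mathrm{KL}(p_i^z\,\|\,p_i)\,\rho=\sum_{i=1}^k\big(\mathrm{Ent}(p_i)-\mathrm{Ent}(p_{i-1})\big)\le m.$$

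For each time $i$ and state $v$, put $\vartheta_{i,v}(z)=\sqrt{p_i^z(v)}-\sqrt{p_i(v)}$. The squared Hellinger distance is at most the divergence, and $\rho\ge1/2$. Thus $\int|\vartheta|^2\le2m$. Also $|\vartheta|^2\le2k$, so $\theta_\rho=\vartheta/\sqrt{2m}$ is a probe.

Replace the examples by examples from $\rho'$, one at a time, starting from the last. When example $i$ is replaced, the earlier ones still have law $\rho$, and the later updates cannot increase total variation. With $h=\rho-\rho'$ we obtain

$$2\,\mathrm{TV}(P_\rho,P_{\rho'})\le\sum_{i,v}\Big|\int p_i^z(v)\,h\Big|.$$

Substitute $p_i^z(v)=p_i(v)+2\sqrt{p_i(v)}\,\vartheta_{i,v}+\vartheta_{i,v}^2$. The first term integrates to zero against $h$. Since $\sum_{i,v}p_i(v)=k$, Cauchy–Schwarz bounds the right side by

$$2\sqrt k\,\Big|\int\vartheta h\Big|+\int|\vartheta|^2|h|\le6m\,d_{\theta_\rho}(\rho,\rho').\qquad\square$$

*Proof of Theorem 3.* It suffices to find $\hat\rho\in\mathcal D$ satisfying (10), since the median argument then applies unchanged. Put $\eta=1/(200m)$. The learner maintains a set $\mathcal V\subset\mathcal N$, initially $\mathcal N$. Let $\bar\rho\in\mathcal D$ be its mean, and define on $L^2(\nu)$ the operator

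$$A=\sum_{\rho'\in\mathcal V}(\rho'-\bar\rho)\otimes(\rho'-\bar\rho).$$

If $A=0$, output $\bar\rho$. Otherwise let $(\mu_i,e_i)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $A^H/\operatorname{tr}A^H$.

In one round, apply Lemma 1 with accuracy $\eta$ to the probe $\theta_{\bar\rho}$ of Lemma 4. In the same round, apply its last statement to $(\sqrt{\mu_i}\,e_i)_i$. Let $\mathcal V'$ be the intersection of $\mathcal V$ with the two resulting sets, and let $\bar\rho'$ and $A'$ be its mean and its operator. If some member of $\mathcal V'$ is within $5\eta$ of $\bar\rho$ in $d_{\theta_{\bar\rho}}$, output $\hat\rho=\bar\rho$. Otherwise continue with $\mathcal V'$.

Assume all applications of Lemma 1 succeed, so that $\rho^\circ$ is never removed. On stopping we have $d_{\theta_{\bar\rho}}(\bar\rho,\rho^\circ)\le6\eta$, and Lemma 4 gives (10). It remains to count the rounds. We always have $0\preceq A'\preceq A$, so $\operatorname{tr}A^{H+1}$ never increases.

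*Rounds with $\|A\|\ge4|\mathcal V|\eta^2/k$.* The rank of $A$ is at most $2^H$, so Hölder's inequality gives $\operatorname{tr}A^{H+1}\ge\frac12\|A\|\operatorname{tr}A^H$. For a unit eigenvector $e$ of $A'$, Jensen's inequality gives $\langle e,A^He\rangle\ge\langle e,Ae\rangle^H\ge\langle e,A'e\rangle^H$. Combining this with the diameter bound from the second application of Lemma 1,

$$\operatorname{tr}A'^{\,H+1}\le\operatorname{tr}(A^HA')\le\frac{|\mathcal V|\eta^2}{k}\operatorname{tr}A^H\le\tfrac12\operatorname{tr}A^{H+1}.$$

The potential starts below $2^{H(H+1)}$, and it exceeds $(\eta^2/k)^{H+1}$ before each such round. There are at most $CH(H+\log k)$ of these rounds.

*Other rounds.* Suppose $|\mathcal V'|\ge(1-\eta)|\mathcal V|$. Then

$$\|\bar\rho'-\bar\rho\|_2^2\le\|A\|/|\mathcal V'|\le8\eta^2/k,\qquad\|\bar\rho'-\bar\rho\|_\infty\le\eta.$$

Hence $d_{\theta_{\bar\rho}}(\bar\rho',\bar\rho)\le4\eta$. By convexity every member of $\mathcal V'$ is within $\eta$ of $\bar\rho'$, so the learner stops. Each round of this kind that does not stop therefore shrinks $\mathcal V$ by a factor $1-\eta$, and there are at most $H/\eta$ of them.

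The total number of rounds is at most $(WH)^C$, and the learner halts after that many in any case. The total failure probability is at most $k^{-2}$. □

*Proof of Theorem 4.* Replacing $\rho$ by $\rho^\circ$ changes the law of the $k'$ examples by at most $k^{-2}$. It changes the law of a run of $F'$ by $o(1)$. Let $\bar z$ denote the label together with the first $H$ digits of each coordinate. Under $\rho^\circ$ the remaining digits are independent fair bits, and each token uses them as its randomness.

We simulate $\lceil C\log k\rceil$ independent runs of $F'$, with a separate group of tokens for each request of each run. Round the number of groups up to a power of two, and let each token choose its group uniformly. The expected group size $n$ is at least $kM^4$. With probability at least $1-k^{-2}$, all groups have size $n(1\pm n^{-1/3})$. Condition on such an assignment.

*Averages.* Replace $\psi$ by $\mathbb E_\nu[\psi\mid\bar z]$, which is bounded by $2^{dH}$, and round it to multiples of $1/k'$. Take the group mean, which is a ratio of two sums, and add independent $N(0,1/k)$ noise. The group mean has expected error at most $C/\sqrt n$. The answer is therefore within $C\sqrt{k/n}\le CM^{-2}$ in total variation of the correct one.

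*Retrievals.* Each token of the group is kept with probability $\mathbb E_\nu[u\mid\bar z]/n$, rounded to $C\log k$ binary digits. A kept token chooses one of $2^{\lceil2\log_2M\rceil}$ buckets. Each bucket sums the vectors $(1,\text{digits of }\bar z)$. Except with probability $CM^{-2}$, no two kept tokens share a bucket, and their values $\bar z$ can all be read off.

These values form a binomial process within $Cn^{-1/3}$ in total variation of the required Poisson process. The remaining digits of a retrieved point have a conditional law that depends only on $u$, so they can be drawn without the data.

Each simulated run is thus within $o(1)$ of a true run, and the runs are conditionally independent. Let $r(x)$ be the mean squared error of $F'$ at $x$. By Markov's and Hoeffding's inequalities, the median of the simulated predictions has squared error at most $4r(x)$, except with probability $k^{-2}$. Average this predictor over dyadic cubes of side $2^{-H}$. This does not increase its loss under $\rho^\circ$, which differs from its loss under $\rho$ by $O(k^{-4})$. Now fix all auxiliary randomness at a value whose $\mathbb P$-risk is no larger than the average.

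What remains is a deterministic computation with $D$ successive batches of at most $M^C$ integer sums. Each token stores $O(H+\log k)$ of its digits and all earlier sums. One layer of uniform attention, with values rescaled to $[-1,1]$, computes the next batch exactly.

Every map after the embedding is prescribed on a finite set whose points are at least $(k2^H)^{-C}$ apart, with values bounded by $(k2^H)^C$. It extends coordinatewise to a Lipschitz map with $L\le(k2^H)^{C}$. The digit embedding becomes Lipschitz, with a constant of the same form, after modification on a set of measure $k^{-5}$ around the cube boundaries. This costs $O(k^{-3})$ in risk. With $p=B=1$, the capacity is at most $M^C$.

For a decoder, assign groups by position, and place the groups of round $j$ after those of earlier rounds. Multiplying a prefix average by the position gives each later token the completed sums. The rest of the construction is the same. □

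*Proof of Corollary 1.* Theorems 2 and 3 pass from transformers to learners. In the other direction, given $k'$, choose the largest $k$ with $kM^C\le k'$. Then $k=k'^{\,1-o(1)}$, and Theorem 4 gives a regular transformer with the same exponent and with depth equal to the number of rounds. □

### A.4 Proofs of Section 5

*Proof of Theorems 5 and 6.* For the upper bounds, apply part 1 of Theorem 1 with $\lfloor k/(\log k)^C\rfloor$ in place of $k$. Theorem 4 turns this learner into an encoder of the same depth that uses $k$ examples and has polylogarithmic capacity.

For the lower bounds, note that $H=O(\log k)$ and $W\ge\max(D,\log k)$. Theorem 2 gives a $(D,W^C)$-learner satisfying (4), and Theorem 3 gives a $(W^C,W^C)$-learner satisfying (4). Apply part 2 of Theorem 1. The term $Ck^{-2}$ in (4) is negligible because $W=k^{o(1)}$. □
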